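# ON THE MAXIMUM CORRELATION BANDWIDTH IN STOCHASTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Two data-driven bandwidths are used in estimating noise-to-signal ratios. One is chosen by cross-validation; the other maximizes the squared correlation between the responses and their leave-one-out fits. We show that the second asymptotically minimizes the angle between the fitted curve and the regression function, and that cross-validation does not. We treat locally linear regression on a scalar regressor, with bandwidths between two negative powers of $n$. The observations are stationary, with moments of all orders, bounded joint densities and absolute regularity coefficients decaying faster than any power. Our oracle inequality for the angle needs no smoothness of the signal, and allows it to fade with $n$ provided that the weight function does not hide it. On a dyadic grid its additive remainder is $\zeta(\log\log n/n)^{1/2}$, where $\zeta^2$ is the noise-to-signal ratio. A Gaussian model, with bandwidths above $n^{-2/3}$, shows that no selector can improve this order. For a fixed smooth signal we find the limit of the ratio of the two bandwidths. For a sinusoid under uniform design they have different orders, and a known undersmoothing scheme can lose root-$n$ consistency. With no signal and a Lipschitz variance function, the logarithm of the maximum correlation bandwidth is asymptotically uniform over the search range.

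*Key words and phrases:* Absolutely regular, cross-validation, local polynomial regression, noise to signal ratio, oracle inequality, weak signal.

## 1. Introduction

A fitted curve can be judged by its distance from the responses or by its correlation with them. If all curves are allowed, the regression function is best by both standards. A family of smoothers does not contain the regression function, however, and the two standards may then favour different members of the family. In this paper, we determine what is selected when the standard is correlation.

Let $\{(X_i,Y_i)\}$ be a strictly stationary process with the marginal distribution of $(X,Y)$, where $X$ is a scalar. Write

$$Y_i=m(X_i)+\sigma(X_i)\epsilon_i,\qquad E(\epsilon_i|X_i)=0,\quad \mathrm{Var}(\epsilon_i|X_i)=1. \tag{1.1}$$

The choice $X_i=Y_{i-1}$ gives a nonlinear autoregression. Yao and Tong (2000) studied the noise-to-signal ratio $\zeta^2=E\{\sigma^2(X)\}/\mathrm{Var}\{m(X)\}$. They characterized it by two extremal properties, one for squared error and one for correlation. The first led them to the cross-validation bandwidth $\hat h_2$. The second led them to the maximum correlation bandwidth $\hat h_3$, used earlier by Doksum and Samarov (1995). The theorems of Yao and Tong concern nonrandom bandwidths. In their first simulation $\hat h_2$ and $\hat h_3$ nearly coincide, which invites the question whether the two are asymptotically the same.

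They are not. The fitted curve is itself a noisy copy of $m$, so it has a noise-to-signal ratio of its own: the squared tangent of the angle between it and $m$. This is the quantity that $\hat h_3$ minimizes. Under the conditions of Section 3, which are stronger than those of Yao and Tong in moments and mixing, we prove the following.

- The angle at $\hat h_3$ exceeds the smallest available angle by a vanishing fraction of it, plus a remainder proportional to $\zeta$. This holds for weak as well as strong signals (Theorem 1).
- In a Gaussian model with a dyadic grid above $n^{-2/3}$, no selector has a remainder of smaller order. In the same model there are signals for which the cross-validated curve is asymptotically uncorrelated with $m$, while the curve selected by $\hat h_3$ is not (Theorem 2).
- For a fixed smooth $m$, the ratio $\hat h_3/\hat h_2$ tends to $\kappa^{-1/5}\ge1$, where $\kappa>0$ measures how far $\ddot m$ is from a multiple of $m$. If $\ddot m$ is a nonzero multiple of $m$, the design density is smooth and the search range is wide enough, then $\hat h_3$ is at least of order $n^{-1/9}$ (Theorem 3). The undersmoothing scheme of Yao and Tong can then fail to be $\sqrt n$-consistent (Theorem 5).
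- If there is no signal and $\sigma^2$ is Lipschitz, then $\log\hat h_3/\log n$ has a uniform limit, whereas $\hat h_2$ goes to the top of the search range (Theorem 4).

The closest results are the optimality theorems for cross-validation of Härdle and Marron (1985) and Li (1987), and their versions for dependent data by Härdle and Vieu (1992), Yao and Tong (1998) and Xia and Li (2002). They concern squared error, and Theorem 2 shows that optimality in that sense does not imply optimality in angle. Bandwidths chosen for the power of a test were studied by Gao and Gijbels (2008) and Schafer and Doksum (2009), who stress that such bandwidths differ from those suited to estimation. The factor $\log\log n$ is familiar from adaptive testing (Spokoiny (1996), Horowitz and Spokoiny (2001)). Extreme value limits over a smoothing parameter appear in Fan (1996) and Armstrong and Kolesár (2018). We borrow from these works in proving Theorems 2 and 4. We know of no earlier oracle inequality or limit theorem for $\hat h_3$.

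Section 2 defines the bandwidths and the loss, and Section 3 states their asymptotic properties. Section 4 deals with undersmoothing and gives examples. All proofs are in the Appendix.

## 2. Selection of the Bandwidth

### 2.1. Two criteria

Let $\hat m_h(x)$ be the locally linear estimator, that is, the intercept $\alpha_0$ in the minimizer of

$$\sum_{i=1}^n\{Y_i-\alpha_0-\alpha_1(X_i-x)\}^2K\Big(\frac{X_i-x}{h}\Big).$$

Let $\check m_h$ be the vector whose $i$th entry $\check m_{h,i}$ is this estimator at $X_i$, computed without $(X_i,Y_i)$.

Fix a weight function $0\le w\le1$. For functions of $(X,Y)$, put $E_wf=E\{fw(X)\}$ and

$$\langle f_1,f_2\rangle=E_w(f_1f_2)-E_wf_1\,E_wf_2,\qquad \|f\|^2=\langle f,f\rangle .$$

This is the weighted covariance of Yao and Tong (2000), and their weighted ratio is $\zeta_w^2=E_w\sigma^2/\|m\|^2$. If $f$ is built from the data, the expectation is over an independent copy of $(X,Y)$ only. Replacing $E$ by the sample average gives the nonnegative definite form $\langle\cdot,\cdot\rangle_n$ and the seminorm $\|\cdot\|_n$.

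For a set $H$ of bandwidths, define

$$\hat h_2=\arg\min_{h\in H}\sum_{i=1}^n(Y_i-\check m_{h,i})^2w(X_i),\qquad \hat h_3=\arg\max_{h\in H}R^2(h),\quad R(h)=\frac{\langle\check m_h,Y\rangle_n}{\|\check m_h\|_n}. \tag{2.1}$$

These are (2.6) and (2.7) of Yao and Tong (2000). Quantities left undefined by a singular matrix or a zero denominator may be assigned any value.

### 2.2. The noise-to-signal ratio of a fitted curve

Suppose that $\|m\|>0$. Define $\theta(h)\in[0,\pi/2]$ and $\theta_*$ by

$$\cos\theta(h)=\frac{|\langle\hat m_h,m\rangle|}{\|\hat m_h\|\,\|m\|},\qquad \theta_*=\min_{h\in H}\theta(h).$$

Split $\hat m_h$ into a multiple of $m$ and a part orthogonal to $m$. Then $\tan^2\theta(h)$ is the squared norm of the second part divided by that of the first.

The angle has two other readings. The squared weighted correlation of $\hat m_h(X)$ with an independent new response is $\cos^2\theta(h)/(1+\zeta_w^2)$. Also, $\|m\|^2\sin^2\theta(h)=\min_c\|m-c\hat m_h\|^2$ is the error of the fit after the best rescaling. Thus a ratio statement about $\tan\theta$ controls both the error of a good fit and the correlation of a poor one.

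## 3. Asymptotic Properties

The law of the process may depend on $n$, but $K$, $w$, the compact interval $G$ and the constants in the following conditions do not.

(C1) On $G$, the density $p$ of $X$ is Lipschitz, $p\ge c>0$, $\sigma^2\ge c$, and $E(|Y|^k|X=x)\le C_k$ for every $k$. For $j\ge2$, the pair $(X_1,X_j)$ has a density $p_j$ on $G\times G$, where
$$E\{(1+|Y_1|)(1+|Y_j|)\,|\,X_1=x,X_j=x'\}\,p_j(x,x')\le C.$$

(C2) $K$ is a symmetric Lipschitz density with support in $[-1,1]$.

(C3) $w$ is Lipschitz, equals 1 on an interval $G_0$, and has its support in the interior of $G$.

(C4) The process is absolutely regular, with coefficients $\beta(j)\le C_kj^{-k}$ for every $k$.

(C5) $H$ is a nonempty, closed, nonrandom subset of $H_n=[n^{-b},n^{-a}]$, where $0<a<b<1$.

(C6) $0<\int_Gm^2(x)dx\le C\|m\|^2$.

**Remark 1.** The errors need not be martingale differences, and $m$ need not be continuous. An autoregression with bounded $m$ and independent normal errors satisfies (C1) and (C4). Condition (C6) prevents the signal from lying almost entirely where $w$ vanishes; it is automatic for a fixed law with $\|m\|>0$. By (C1) and (C3), $Ew(X)$ is bounded away from 1. Hence $\|f\|^2\asymp E_wf^2$ for all $f$, and $\zeta_w\asymp1/\|m\|$.

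Put

$$\lambda_n=\log\{2+\min(\#H,n)\},\qquad r_n=\zeta_w(\lambda_n/n)^{1/2}.$$

Then $\lambda_n\asymp\log\log n$ for the dyadic grid in $H_n$, and $\lambda_n\asymp\log n$ for $H=H_n$.

**Theorem 1.** *Suppose that (C1)–(C6) hold. There is a $\delta>0$, depending only on $a$ and $b$, such that*

$$\theta(\hat h_3)=\theta_*+O_p\big(r_n+n^{-\delta}\sin2\theta_*\big). \tag{3.1}$$

*If, further, $r_n/\cos\theta_*\to0$ in probability, then $\tan\theta(\hat h_3)/\tan\theta_*\to1$ in probability.*

**Theorem 2.** *Let the observations be independent, with $X$ uniform on $G=[0,1]$ and $Y-m(X)$ standard normal and independent of $X$. Suppose that (C2) and (C3) hold, and that $H$ consists of the powers of 2 in $H_n$, where $0<a<b<2/3$. There is a $c>0$ for which the following hold, the sequences $m=m_n$ satisfying (C1) and (C6).*

(i) *For any selector $\tilde h\in H$, there is a sequence $m_n$ such that $\cos\theta_*=O_p(r_n)$ and, for all large $n$,*
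$$P\{\theta(\tilde h)\ge\theta_*+cr_n\}\ge1/2 .$$

(ii) *There is a sequence $m_n$ such that $P\{\cos\theta(\hat h_3)\ge c\}\to1$, while $\cos\theta(\hat h_2)\to0$ in probability.*

**Remark 2.** Part (i) shows that the term $r_n$ in (3.1) has the right order, including the iterated logarithm. Its signals are rows of bumps of width $g$ and height $\rho$, with $n\rho^2g^{1/2}\asymp(\log\log n)^{1/2}$. This is the size at which adaptive detection becomes possible (Spokoiny (1996)). In part (ii), every fit that sees the signal has a larger squared error than a flat curve, so cross-validation smooths the signal away. Correlation ignores the scale of the fit and is not misled.

We now turn to a fixed law. Write $\mu_j=\int t^jK(t)dt$. When $E_w\ddot m^2>0$, let

$$\kappa=\min_c\|\ddot m-cm\|^2\big/E_w\ddot m^2\in[0,1].$$

**Theorem 3.** *Suppose that (C1)–(C5) hold for a fixed law, with $H=H_n$. Let $m$ be twice continuously differentiable on $G$, with $\|m\|>0$.*

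(i) *If $\kappa>0$ and $a<1/5<b$, then in probability*
$$\frac{\hat h_3}{\hat h_2}\to\kappa^{-1/5},\qquad \frac{\tan^2\theta(\hat h_3)}{\tan^2\theta(\hat h_2)}\to\frac{5\kappa^{1/5}}{4+\kappa}.$$

(ii) *Suppose that $\ddot m=\omega m$ on $G$ for a constant $\omega\ne0$, that $\dot p$ is Lipschitz on $G$, and that $a<1/9$ and $b>1/5$. Then*
$$1/\hat h_3=O_p(n^{1/9}),\qquad\tan^2\theta(\hat h_3)=O_p(n^{-8/9}),$$
*whereas $\tan^2\theta(\hat h_2)$ is of exact order $n^{-4/5}$ in probability. If $p$ is constant on $G$, then $n^a\hat h_3\to1$ in probability.*

**Remark 3.** The part of the bias that is proportional to $m$ does not affect the angle, so $\hat h_3$ disregards it. In case (i), the two bandwidths are asymptotically equal only if $E_w\ddot m=\langle\ddot m,m\rangle=0$. Otherwise $\hat h_3$ is larger and gives a strictly smaller angle.

**Theorem 4.** *Suppose that (C1)–(C5) hold for a fixed law, with $H=H_n$. Let $m=0$ on $G$, and let $\sigma^2$ be Lipschitz on $G$. Put*

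$$T=(b-a)\log n,\qquad v=\frac{2\int\sigma^4w^2}{\int\sigma^2w},\qquad \lambda_K=\frac{\int\{t\dot K(t)+K(t)/2\}^2dt}{\int K^2}.$$

*Then*

$$\Big(\frac{nR^2(\hat h_3)}{2v}-\log\frac{T\lambda_K^{1/2}}{\pi},\ -\frac{\log\hat h_3}{\log n}\Big)\xrightarrow{d}(\Lambda_1,\Lambda_2),$$

*where $P(\Lambda_1\le y)=\exp(-e^{-y})$ and $\Lambda_2$ is independent of $\Lambda_1$ and uniform on $[a,b]$. In contrast, $n^a\hat h_2\to1$ in probability.*

**Remark 4.** A small value of $\hat h_3$ is therefore no evidence of fine structure in $m$. Under pure noise, every part of the logarithmic search range is equally likely in the limit.

## 4. Undersmoothing and Examples

### 4.1. Undersmoothing

Yao and Tong (2000, Section 4.1) reduce bias by selecting the bandwidth with the locally linear estimator and then using it in the locally quadratic estimator $\hat m_h^Q$. For their correlation estimate this gives

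$$\hat\zeta_3^2=\frac{\|Y\|_n^2}{\langle\hat m^Q_{\hat h_3},Y\rangle_n}-1 .$$

The scheme relies on the selected bandwidth being of order $n^{-1/5}$. By Theorem 3(ii), this fails for sinusoids and exponentials. Let $\mu_*=(\mu_4^2-\mu_2\mu_6)/\{24(\mu_4-\mu_2^2)\}$, which is negative by the Cauchy–Schwarz inequality.

**Theorem 5.** *Under the conditions of Theorem 3(ii),*

$$\hat\zeta_3^2-\zeta_w^2=-\hat h_3^4\Big\{\frac{\mu_*(1+\zeta_w^2)\Gamma}{\|m\|^2}+o_p(1)\Big\},\qquad \Gamma=\big\langle m^{(4)}+4m^{(3)}\dot p/p,\ m\big\rangle .$$

*If $\Gamma\ne0$, and in particular if $p$ is constant on $G$, then $n^{1/2}|\hat\zeta_3^2-\zeta_w^2|\to\infty$ in probability.*

The term in $\dot p$ is the usual one for fits of even degree (Ruppert and Wand (1994)).

### 4.2. Examples

**Example 1.** Let $X$ be uniform on $G=[-1,2]$, and let $m(x)=\sin2\pi x+\gamma\sin4\pi x$. Let $w$ equal 1 on $[1/4,3/4]$ and fall linearly to 0 at $-1/4$ and $5/4$. The integer translates of $w$ sum to 1, so

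$$\kappa=\frac{9\gamma^2}{(1+\gamma^2)(1+16\gamma^2)}.$$

For $\gamma=0.1$, the two limits in Theorem 3(i) are 1.67 and 0.73. For $\gamma=0$ and a search range as in Theorem 3(ii), $\hat h_3$ goes to the upper end of the range and $\hat\zeta_3^2$ is not $\sqrt n$-consistent.

**Example 2.** The first simulation of Yao and Tong (2000) has $m(x)=2-5x+5\exp\{-100(x-1/2)^2\}$ with $X$ uniform on $[0,1]$. It uses $w\equiv1$ and a Gaussian kernel, so it lies outside our conditions. Formally, however, $\kappa\approx0.76$ and $\kappa^{-1/5}\approx1.06$. This is in keeping with the near equality of the two bandwidths reported there.

## Appendix

Write $Z_i=(X_i,Y_i)$, $z=(x,y)$ and $z'=(x',y')$. Inside integrals, $P$ is the law of $Z_1$. The positive constants $C$, $c$ and $\delta$ may change from line to line, and $\delta$ depends only on $a$ and $b$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Following Erdős, Knowles and Yau (2013), we write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le n^\varepsilon B$ w.o.p. for every $\varepsilon>0$. By (C2), the functions of $(x,h)$ below are w.o.p. Lipschitz, with constants bounded by a power of $n$. A union bound over a grid of polynomial size therefore makes our w.o.p. bounds simultaneous in $x\in\operatorname{supp}w$ and $h\in H_n$. We use this without further comment.

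We also use the coupling of Berbee (1979). Blocks of observations separated by gaps of length $q$ coincide with independent blocks having the same laws, except with probability $n\beta(q)$. If $q$ is a positive power of $n$, they coincide w.o.p.

Put

$$e(z)=1+|y|1(x\in G),\qquad \chi_h(z,z')=h+1(x,x'\in G,\ |x-x'|\le Ch).$$

Call $\phi$ *local* if $|\phi(z,z')|\le C\{e(z)e(z')\}^C\chi_h(z,z')$, and *centred* if $\int\phi(z,z')dP(z')=0$ for all $z$. Conditions (C1)–(C5) are assumed in all five lemmas.

**Lemma 1.** *Let $\phi_1,\dots,\phi_k$ be local and centred, where $k\ge0$, and let $|f|\le Ce^C$. Put*

$$\Psi(z;z_1,\dots,z_k)=f(z)\prod_l\phi_l(z,z_l)-\int f(z')\prod_l\phi_l(z',z_l)\,dP(z').$$

*For nonrandom sets $I,J\subset\{1,\dots,n\}$,*

$$\sum_{j\in J}\phi_1(z,Z_j)\prec e(z)^C(nh)^{1/2}, \tag{A.1}$$

$$\sum_{i\in I}\ \sum_{j_1,\dots,j_k\in J\setminus\{i\}}\Psi(Z_i;Z_{j_1},\dots,Z_{j_k})\prec|I|^{1/2}(nh)^{k/2}. \tag{A.2}$$

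**Proof.** We bound the $2r$th moment of the sum in (A.2), grouping indices as in Yoshihara (1976). Each term of its expansion has $2r$ slots of type $i$ and $2rk$ slots of type $j$. The *root* of a $j$-slot is the $i$-slot in the same factor $\Psi$.

Order the time indices in the slots, and cut them into clusters at every gap longer than $q=n^\varepsilon$. Making the clusters independent changes the expectation of the term by $O\{\beta(q)^{1/2}\}$, which is negligible. After this change the expectation vanishes if some cluster has only one slot, since $\Psi$ has mean zero in each argument.

In the other terms, bound each $e(\cdot)$ by $n^\varepsilon$; the exceptional event contributes $O(n^{-D})$. Represent each integral in $\Psi$ by replacing the root with an independent copy of $Z$. We are left with products that have one factor $\chi_h$ for each $j$-slot, linking it to its root or to such a copy.

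In each cluster with at most one $i$-slot, choose one $j$-slot, and draw an arrow from the cluster to the cluster or copy to which that slot is linked. Bound all other factors $\chi_h$ by 2. Now integrate out, one after another, the clusters that send an arrow but receive none. Each gives a factor $Ch$, because $p$ is bounded on $G$. All clusters without an $i$-slot are removed in this way.

The remaining arrows form disjoint cycles. A cycle of length 1 gives $Ch$, because $j\ne i$ and the densities $p_j$ are bounded. A cycle of length $l\ge2$ gives $(Ch)^{l-1}\le Ch^{l/2}$ after one arrow is dropped. In total we gain $h$ for each cluster without an $i$-slot, and at least $h^{1/2}$ for each cluster with exactly one.

Consider a cluster with $\alpha$ slots of type $i$ and $\gamma$ of type $j$, where $\alpha+\gamma\ge2$. Up to a power of $q$, the number of its positions times its gain is at most $nh$, $|I|h^{1/2}$ or $|I|$, according as $\alpha=0$, $\alpha=1$ or $\alpha\ge2$. Each of these is at most $|I|^{\alpha/2}(nh)^{\gamma/2}$. The moment is therefore $O\{n^{C\varepsilon}|I|^r(nh)^{rk}\}$, and Markov's inequality gives (A.2). The same argument without $i$-slots gives (A.1). ∎

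**Lemma 2.** *Let $F(z)=f_0(x)+f_1(x)y$, where $f_0$ and $f_1$ vanish outside $G$ and are bounded by $B$. Put $\|F\|_*^2=\int(f_0^2+f_1^2)dx$. Then $\mathrm{Var}\{\sum_{i\le l}F(Z_i)\}\le Cl\|F\|_*^2$ for all $l$. For $\varepsilon>0$ and $1\le t\le\log^2n$,*

$$P\Big\{\Big|\frac1n\sum_iF(Z_i)-EF\Big|>C\|F\|_*\sqrt{t/n}+Bn^{\varepsilon-1}\Big\}\le4e^{-t}+O(n^{-D}).$$

**Proof.** For $j\ge2$, $\mathrm{Cov}\{F(Z_1),F(Z_j)\}$ is the sum over $k,l\in\{0,1\}$ of $\iint f_k(x)f_l(x')\gamma_j^{kl}(x,x')\,dx\,dx'$, where

$$\gamma_j^{kl}(x,x')=E(Y_1^kY_j^l|X_1=x,X_j=x')\,p_j(x,x')-E(Y^k|X=x)\,p(x)\,E(Y^l|X=x')\,p(x').$$

By (C1), this function is bounded on $G\times G$. The coefficient $\beta$ bounds the total variation distance from independence, so the Cauchy–Schwarz inequality shows that its $L^1$ norm is at most $C\beta(j-1)^{1/2}$. Its $L^2$ norm is then at most $C\beta(j-1)^{1/4}$, which is summable. This proves the variance bound.

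For the tail bound, use blocks of length $n^{\varepsilon/3}$, and couple the odd and the even blocks separately. Truncate the block sums at $Bn^{2\varepsilon/3}$ and apply Bernstein's inequality. ∎

**Lemma 3.** *Let $\Phi_h$ be symmetric and centred, with $|\Phi_h|\le Ce(z)e(z')\chi_h$, and put*

$$W_h=(nh^{1/2})^{-1}\sum_{i<j}\Phi_h(Z_i,Z_j).$$

*Let $\ell=\lceil n^{a/4}\rceil$. Then $W_h=\sum_kD_k(h)+O_\prec(n^{-\delta})$, where the $D_k(h)$ are at most $n/\ell$ martingale differences for a filtration $\{\mathcal F_k\}$ not depending on $h$. They satisfy $D_k(h)\prec(\ell/n)^{1/2}$ and*

$$\sum_kE\{D_k(h)D_k(h')|\mathcal F_{k-1}\}=\frac{\iint\Phi_h\Phi_{h'}\,dP\,dP}{2(hh')^{1/2}}+O_\prec(n^{-\delta}). \tag{A.3}$$

*Moreover, $P(|W_h|>C\sqrt t)\le2e^{-t}+O(n^{-D})$ for $1\le t\le\log^2n$.*

**Proof.** We use a block version of the martingale in Hall (1984). Take blocks $I_1,I_2,\dots$ of length $\ell$, separated by gaps of length $q=\lceil n^{a/8}\rceil$, and couple them with independent blocks.

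By (A.2), pairs with an index outside the blocks contribute $O_\prec\{(q/\ell)^{1/2}\}$ to $W_h$. The sum of $|\Phi_h|$ over the pairs within one block is $O_\prec(\ell^2)$ and has mean $O(\ell^2h)$. By Bernstein's inequality, all such pairs contribute $O_\prec\{\ell h^{1/2}+\ell^2/(nh^{1/2})\}$. Both contributions are $O_\prec(n^{-\delta})$.

Let $J_k=I_1\cup\dots\cup I_{k-1}$. With the coupled blocks, put

$$D_k(h)=(nh^{1/2})^{-1}\sum_{i\in I_k}\sum_{j\in J_k}\Phi_h(Z_i,Z_j).$$

These are martingale differences, and (A.2) gives the stated bound on their size. For $h\le h'$, put

$$Q(z,z')=\sum_{i,i'\in I_1}E\{\Phi_h(Z_i,z)\Phi_{h'}(Z_{i'},z')\}.$$

By (C1), each term with $i\ne i'$ is at most $Chh'e(z)e(z')$ in modulus. Each term with $i=i'$ is at most $Che(z)e(z')\chi_{h'}(z,z')$. Thus $Q/(\ell^2h)$ is local at bandwidth $h'$ and centred in both arguments, and

$$EQ(Z,Z)=\ell\iint\Phi_h\Phi_{h'}\,dP\,dP+O(\ell^2hh').$$

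Apply (A.2) with $k=1$ to the off-diagonal terms below, and with $k=0$ to the diagonal terms. This gives

$$n^2(hh')^{1/2}E\{D_k(h)D_k(h')|\mathcal F_{k-1}\}=\sum_{j,j'\in J_k}Q(Z_j,Z_{j'})=|J_k|\,EQ(Z,Z)+O_\prec(\ell^2hn\sqrt{h'}).$$

Summing over $k$ proves (A.3), with error $O_\prec(q/\ell+\ell h^{1/2})$.

The right side of (A.3) is bounded w.o.p. By the inequality of Freedman (1975), the probability that a martingale exceeds $x$, while its increments are at most $y$ and its predictable variance is at most $C$, is at most $\exp\{-x^2/(2C+2xy)\}$. Taking $y=n^{-1/4}$ gives the tail bound. ∎

We next expand the estimator. Let $\mathbf t=(1,t)^\tau$, or $\mathbf t=(1,t,t^2)^\tau$ for the quadratic fit. For $x\in\operatorname{supp}w$, the matrix

$$S_h(x)=\int K(t)\,\mathbf t\mathbf t^\tau p(x+ht)dt$$

is uniformly positive definite. Let $L_h(x,t)$ be the first entry of $K(t)S_h^{-1}(x)\mathbf t$. Let $\Pi_{h,x}(t)$ be the least squares polynomial fit to $m(x+ht)$ with weight $K(t)p(x+ht)$. Its intercept is

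$$m_h(x)=\int L_h(x,t)\,m(x+ht)\,p(x+ht)\,dt .$$

With $t'=(x'-x)/h$, define

$$\psi_h(x,z')=L_h(x,t')\{y'-\Pi_{h,x}(t')\},\qquad V_h=\frac1{nh^2}\int E\psi_h^2(x,Z)\,w(x)p(x)\,dx .$$

The kernel $\psi_h$ is local and centred, and $V_h\asymp(nh)^{-1}$ by (C1). For the linear fit, $L_h(x,t)=K(t)\{1+O(h)\}/p(x)$. Hence, for a fixed law with $m$ continuous on $G$,

$$nhV_h\to\int K^2\int\sigma^2w\quad\text{uniformly on }H_n. \tag{A.4}$$

Put $u_h=\hat m_h-m_h$, $\check u_{h,i}=\check m_{h,i}-m_h(X_i)$ and $u_h^{(1)}(x)=(nh)^{-1}\sum_j\psi_h(x,Z_j)$. Define

$$\Delta(fu_h^k)=\frac1n\sum_if(Z_i)\check u_{h,i}^k-\int fu_h^k\,dP,$$

and extend $\Delta$ by linearity.

**Lemma 4.** *The following hold for both the linear and the quadratic fit.*

(i) *On the support of $w$, we have $u_h\prec(nh)^{-1/2}$, $u_h-u_h^{(1)}\prec(nh)^{-1}$ and $u_h(X_i)-\check u_{h,i}\prec(nh)^{-1}$.*

(ii) *Let $|f|\le Ce$, with $f=0$ for $x\notin\operatorname{supp}w$. Then $\Delta(fu_h^k)\prec n^{-1/2}(nh)^{-k/2}$ for $k=1,2$. Further, $nh^{1/2}\Delta(fu_h)=W_h+O_\prec(n^{-\delta})$, where $\Phi_h(z,z')=\Psi(z;z')+\Psi(z';z)$ and $\Psi$ is formed from $f$ and $\psi_h$ as in Lemma 1.*

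(iii) $E_wu_h^2=V_h\{1+O_\prec(n^{-\delta})\}$.

(iv) *For nonrandom $f(x)$, $E_w(fu_h)\prec(E_wf^2)^{1/2}\{n^{-1/2}+(nh)^{-1}\}$.*

**Proof.** By the normal equations, $u_h(x)$ is the first entry of $\{S_h(x)+N_1(x)\}^{-1}N_2(x)$. Here every entry of $N_1$ and $N_2$ has the form $(nh)^{-1}\sum_j\phi(x,Z_j)$ with $\phi$ local and centred. By (A.1), these entries are $O_\prec\{(nh)^{-1/2}\}$. Since $nh\ge n^{1-b}$, a fixed number of terms of the Neumann series gives

$$u_h=\sum_ku_h^{(k)}+O_\prec(n^{-2}),$$

where $u_h^{(k)}$ is a combination, with bounded coefficients, of products of $k$ such entries. The same expansion holds for $\check u_{h,i}$ with $j=i$ omitted from every sum. The only other change is a factor $1-1/n$ in front of $S_h$, whose effect is $O_\prec\{n^{-1}(nh)^{-1/2}\}$. This proves (i).

For (ii), consider a product of $k$ entries. Omitting $j=i$ changes its integral against $f\,dP$ by $O_\prec\{n^{-1}(nh)^{-(k-1)/2}\}$. After this change, its contribution to $\Delta$ is $n^{-1}(nh)^{-k}$ times a sum of the form (A.2), and so is $O_\prec\{n^{-1/2}(nh)^{-k/2}\}$. For $u_h^{(1)}$ this contribution is $W_h/(nh^{1/2})$. Both claims follow.

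For (iii), write $E_w(u_h^{(1)})^2=(n^2h)^{-1}\sum_{j,j'}\phi(Z_j,Z_{j'})$, where

$$\phi(z,z')=h^{-1}\int\psi_h(s,z)\psi_h(s,z')w(s)p(s)\,ds$$

is symmetric, local and centred. By (A.2), the off-diagonal terms give $O_\prec(h^{1/2}V_h)$, and the diagonal terms give $V_h\{1+O_\prec(n^{-1/2})\}$. Now use (i).

For (iv), $E_w(fu_h^{(1)})$ is the average of a mean-zero function $F$ as in Lemma 2, with

$$|f_0(x')|+|f_1(x')|\le Ch^{-1}\int_{|x-x'|\le h}|f(x)|w(x)\,dx .$$

Thus $\|F\|_*$ and $h^{1/2}B$ are at most $C(E_wf^2)^{1/2}$. Lemma 2 and (i) give the result. ∎

**Lemma 5.** *Let $d_h(x)$ be nonrandom, uniformly bounded, and Lipschitz in $h$ with a constant bounded by a power of $n$. Put $U_h=d_h+u_h$, $\check U_{h,i}=d_h(X_i)+\check u_{h,i}$ and $s_h^2=\|d_h\|^2+V_h$.*

(i) *Both $\|U_h\|^2$ and $\|\check U_h\|_n^2$ equal $s_h^2\{1+O_\prec(n^{-\delta})\}$.*

(ii) *For $f=m$, $Y$ or $Y-m$,*
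$$\sup_{h\in H}\ s_h^{-1}\big|\langle\check U_h,f\rangle_n-\langle U_h,f\rangle\big|=O_p\{(\lambda_n/n)^{1/2}\}.$$

*The same statements hold if the product of means is omitted from $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$ throughout.*

**Proof.** The claim for $\|U_h\|^2$ follows from Lemma 4(iii) and (iv), since $n^{-1/2}+(nh)^{-1}\le Cn^{-\delta}V_h^{1/2}$. By Lemma 2 and Lemma 4(ii),

$$\Delta(wU_h^2)\prec n^{-1/2}\|d_h\|+n^{-1}h^{-1/2}\le Ch^{1/2}s_h^2,\qquad \Delta(wU_h)\prec n^{-1/2}s_h .$$

This proves (i).

The difference in (ii) equals

$$\Delta(wfU_h)-\Delta(wU_h)\,\frac1n\sum_iw(X_i)f(Z_i)-E_w(U_h)\,\Delta(wf).$$

The average here is bounded w.o.p., and $|E_wU_h|\le Cs_h$ w.o.p. Apply Lemma 2, with $\varepsilon<a/2$, to the terms not involving $u_h$. Apply Lemmas 3 and 4(ii) to the others. Since $s_h\ge c(nh)^{-1/2}$, the difference is at most $Cs_h(t/n)^{1/2}$ except with probability $Ce^{-t}+O(n^{-D})$.

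Take $t$ to be a large multiple of $\lambda_n$. A union bound over $H$, or over a grid of polynomial size if $\#H>n$, proves (ii). The uncentred statements are contained in these calculations. ∎

Apply the uncentred form of Lemma 5 with $d_h=m_h-m$ and $f=Y-m$. Uniformly on $H$, the cross-validation sum divided by $n$ equals a term free of $h$ plus $M(h)\{1+O_p(n^{-\delta})\}$, where $M(h)=E_w(m_h-m)^2+V_h$. Hence

$$M(\hat h_2)=\{1+O_p(n^{-\delta})\}\min_{h\in H}M(h). \tag{A.5}$$

**Proof of Theorem 1.** Angles are bounded, so by passing to subsequences we may assume that $r_n\to0$. Write $\nu=\|m\|$ and $\nu_n=\|m\|_n$, so that $(\lambda_n/n)^{1/2}\asymp r_n\nu$. All bounds below are uniform in $h\in H$.

Decompose $m_h=c_hm+d_h$ with $\langle d_h,m\rangle=0$. Since $\|m_h\|^2\le C\int_Gm^2$, condition (C6) shows that $c_h$ and $d_h$ are bounded. Thus Lemma 5 applies, with $\hat m_h=c_hm+U_h$ and $\check m_h=c_hm+\check U_h$. By Lemma 4(iv),

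$$\langle U_h,m\rangle=\langle u_h,m\rangle\prec n^{-\delta}\nu s_h .$$

The variance bound in Lemma 2 shows that $\nu_n^2$ and $\langle Y,m\rangle_n$ both equal $\nu^2+O_p(\nu n^{-1/2})$. Therefore $\nu_n/\nu$ and $k_n=\langle Y,m\rangle_n/\nu_n^2$ are both $1+O_p(r_n)$.

*Step 1: population and sample angles.* The components of $\hat m_h$ along $m$ and orthogonal to $m$ have sizes $|A|$ and $B$, where

$$A=c_h\nu+\frac{\langle u_h,m\rangle}{\nu},\qquad B^2=\|U_h\|^2-\frac{\langle u_h,m\rangle^2}{\nu^2}=s_h^2\{1+O_p(n^{-\delta})\}. \tag{A.6}$$

Let $\tilde A$ and $\tilde B$ be the corresponding quantities for $\check m_h$ under $\langle\cdot,\cdot\rangle_n$, and put $\tilde\theta(h)=\arctan(\tilde B/|\tilde A|)$. By Lemma 5,

$$\tilde A=c_h\nu_n+\frac{\langle\check U_h,m\rangle_n}{\nu_n}=A+O_p\{r_n(|A|+B)\},$$

$$\tilde B^2=\|\check U_h\|_n^2-\frac{\langle\check U_h,m\rangle_n^2}{\nu_n^2}=B^2\{1+O_p(n^{-\delta}+r_n^2)\}.$$

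Moving a point of the plane by a small fraction of its length changes its argument by the order of that fraction. Also, $d\theta=\frac12\sin2\theta\,d\log\tan\theta$. Hence

$$\tilde\theta(h)-\theta(h)=O_p\{r_n+n^{-\delta}\sin2\theta(h)\}. \tag{A.7}$$

*Step 2: the criterion as a cosine.* Write $Y=k_nm+Y'$, so that $\langle Y',m\rangle_n=0$. By Lemma 5(ii),

$$\langle\check m_h,Y'\rangle_n=\langle\check U_h,Y\rangle_n-k_n\langle\check U_h,m\rangle_n=(1-k_n)\langle u_h,m\rangle+O_p(r_n\nu s_h)=O_p(r_n\nu\tilde B).$$

Now $R(h)=(k_n\nu_n\tilde A+\langle\check m_h,Y'\rangle_n)/(\tilde A^2+\tilde B^2)^{1/2}$. So there is a random $\alpha\in[0,\pi/2)$, free of $h$, such that $\alpha=O_p(r_n)$ and

$$\Big|\frac{|R(h)|}{k_n\nu_n}-\cos\tilde\theta(h)\Big|\le\tan\alpha\,\sin\tilde\theta(h).$$

Multiplying by $\cos\alpha$ gives

$$\cos\{\tilde\theta(h)+\alpha\}\le\frac{|R(h)|\cos\alpha}{k_n\nu_n}\le\cos\{\tilde\theta(h)-\alpha\}.$$

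Since $\hat h_3$ maximizes $|R|$, it follows that $\tilde\theta(\hat h_3)\le\tilde\theta(h)+2\alpha$ for every $h\in H$. Take $h$ to minimize $\theta$, and use (A.7) together with

$$\sin2\theta(\hat h_3)\le\sin2\theta_*+2\{\theta(\hat h_3)-\theta_*\}.$$

This proves (3.1).

*Step 3: the ratio.* By (A.6), with probability tending to one,

$$\sin\theta_*\ge c\min(1,n^{(a-1)/2}/\nu).$$

Thus $r_n=o_p(\sin\theta_*)$. If also $r_n=o_p(\cos\theta_*)$, then (3.1) gives $\theta(\hat h_3)-\theta_*=o_p(\sin2\theta_*)$. The ratio of the sines and the ratio of the cosines then both tend to 1. ∎

**Proof of Theorem 2.** Fix a smooth $\varphi\ne0$ supported in $[0,1]$, with $\int\varphi=0$ and $|\varphi|\le1$. Let $x_1,x_2,\dots$ be the left ends of $\lfloor|G_0|/g\rfloor$ adjacent subintervals of $G_0$ of length $g$. For signs $\varsigma_k=\pm1$ and $0<\rho\le1$, put

$$m(x)=\rho\sum_k\varsigma_k\varphi\{(x-x_k)/g\}.$$

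Then (C1) and (C6) hold, $\nu=\|m\|\asymp\rho$, and $\langle f,m\rangle=\int fm\,dx$ for any $f(x)$. The design is uniform, so $m_h$ is the convolution of $m$ with $h^{-1}K(\cdot/h)$.

The primitive of $m$ is $O(\rho g)$, and its derivative is $O(\rho/g)$. Consequently, for a small constant $c_0$,

$$|m_h|\le C\rho\min(1,g/h),\qquad \langle m_h,m\rangle\ge\nu^2/2\quad\text{if }h=c_0g. \tag{A.8}$$

In the proof of Lemma 4(iv) with $f=m$, we now have $f_1=m_h$ and $|f_0|\le C\rho^2$. Hence

$$\langle u_h,m\rangle\prec n^{-1/2}\{\rho\min(1,g/h)+\rho^2\}+\rho(nh)^{-1}. \tag{A.9}$$

Lemma 5 with $d_h=m_h$ shows that $\|\hat m_h\|^2\asymp\|m_h\|^2+(nh)^{-1}$ w.o.p.

(i) Let $A_n=c_1(\log\log n)^{1/2}$ and $\rho^2=A_n/(ng^{1/2})$, where $c_0g\in H$. The right side of (A.9), multiplied by $n^{1/2}(nh)^{1/2}$, is at most

$$CA_n\{g^{1/4}+(ng)^{-1/2}+n^{(3b-2)/4}\}=O(n^{-\delta}).$$

By (A.8), w.o.p. and uniformly in $g$ and the signs,

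$$n^{1/2}\nu\cos\theta(h)\le CA_n\min(h/g,g/h)^{1/2}+1\quad(h\in H),\qquad n^{1/2}\nu\cos\theta(c_0g)\ge c_2A_n .$$

Here $C$ and $c_2$ do not depend on $c_1$. Since $A_n/(n^{1/2}\nu)\asymp r_n$, we have $\cos\theta_*=O_p(r_n)$. Further, for a large power of 2, say $\Lambda$, w.o.p. every $h\in H$ with $|\log\{h/(c_0g)\}|\ge\log\Lambda$ satisfies

$$\theta(h)-\theta_*\ge\cos\theta_*-\cos\theta(h)\ge cr_n .$$

Choose $h_1,\dots,h_N\in H$ with successive ratios $\Lambda^2$ and $N\asymp\log n$. Let $P_j$ be the law of the data when $g=h_j/c_0$ and the signs are independent and symmetric. Let $P_0$ be the law when $m=0$. For independent copies $m$ and $m'$ of the random signal, the usual second moment calculation (Ingster and Suslina (2003)) gives

$$\int\Big(\frac{dP_j}{dP_0}\Big)^2dP_0=E\Big(\int_0^1e^{mm'}dx\Big)^n\le e^{Cn\rho^4}\Big\{\cosh\Big(n\rho^2g\int\varphi^2\Big)\Big\}^{1/g}\le e^{CA_n^2}.$$

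The Kullback–Leibler divergence of $P_j$ from $P_0$ is thus at most $CA_n^2$.

The events $E_j=\{|\log(\tilde h/h_j)|<\log\Lambda\}$ are disjoint. By Fano's inequality,

$$\frac1N\sum_jP_j(E_j)\le\frac{CA_n^2+\log2}{\log N}\le\frac13$$

for large $n$, if $c_1$ is small. So for some $j$ and some choice of signs, $E_j$ has probability at most $1/3$. This proves (i).

(ii) Take $c_0g\in H$ with $g\asymp n^{-(a+b)/2}$, and let $\rho^2=c_3/(ng)$. By (A.8) and Lemma 4(iv), w.o.p.,

$$\cos\theta(c_0g)\ge c,\qquad\cos\theta(h)\le C(g/h)^{1/2}+n^{-\delta}\quad(h\in H).$$

Here $r_n\asymp(g\lambda_n)^{1/2}\to0$, so Theorem 1 gives the claim for $\hat h_3$.

Next, (A.8) gives

$$|M(h)-\nu^2-V_h|\le C\rho^2\min(1,g/h)\le V_h/2$$

if $c_3$ is small. Compare $\hat h_2$ with the largest element of $H$ in (A.5). This yields

$$V_{\hat h_2}=O_p(n^{a-1}+n^{-\delta}\nu^2)=o_p\{(ng)^{-1}\}.$$

Thus $g/\hat h_2\to0$ in probability, and so does $\cos\theta(\hat h_2)$. ∎

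**Proof of Theorem 3.** Uniformly on $H_n$ and the support of $w$,

$$m_h=m+\tfrac12\mu_2h^2\ddot m+o(h^2).$$

With $c_h$ and $d_h$ as in the proof of Theorem 1, we have $c_h\to1$. By (A.6),

$$\tan^2\theta(h)=\frac{\|d_h\|^2+V_h}{\|m\|^2}\{1+o_p(1)\}\quad\text{uniformly}. \tag{A.10}$$

In particular, $\cos\theta_*\to1$ in probability. Theorem 1 then shows that $\hat h_3$ minimizes $\|d_h\|^2+V_h$ up to a factor $1+o_p(1)$.

(i) Put $C_1=\mu_2^2E_w\ddot m^2/4$ and $C_2=\int K^2\int\sigma^2w$. By (A.4), uniformly,

$$M(h)\sim C_1h^4+\frac{C_2}{nh},\qquad \|d_h\|^2+V_h\sim\kappa C_1h^4+\frac{C_2}{nh}.$$

Let $h_0=\{C_2/(4C_1n)\}^{1/5}$. Then $\hat h_2/h_0\to1$ by (A.5), and $\hat h_3/h_0\to\kappa^{-1/5}$. Substitution in (A.10) gives the second limit.

(ii) Let $a_j=\int t^jK(t)p(x+ht)dt$. Then $a_j=\mu_jp(x)+O(h^2)$ for even $j$, and $a_j=O(h)$ for odd $j$. The weight $L_h(x,t)p(x+ht)$ has total mass 1 and first moment 0. Its second and third moments are

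$$\frac{a_2^2-a_1a_3}{a_0a_2-a_1^2}=\mu_2+O(h^2),\qquad\frac{a_2a_3-a_1a_4}{a_0a_2-a_1^2}=O(h).$$

Hence $m_h=(1+\omega\mu_2h^2/2)m+O(h^4)$, and $\|d_h\|^2=O(h^8)$. The minimum of $\|d_h\|^2+V_h$ is therefore $O(n^{-8/9})$, which gives both bounds for $\hat h_3$. As in (i), $\hat h_2/h_0\to1$, and (A.10) gives the order of $\tan^2\theta(\hat h_2)$.

If $p$ is constant, then $m_h(x)=m(x)\int K(t)\cosh(\omega^{1/2}ht)dt$, so $d_h=0$. By (A.4), $n^a\hat h_3\to1$. ∎

**Proof of Theorem 4.** Here $M(h)=V_h$, so (A.4) and (A.5) give the claim for $\hat h_2$.

Since $\sigma^2$ is Lipschitz and $m=0$, the error in (A.4) is $O(h)$. Lemmas 4 and 5 then give

$$n^{1/2}R(h)=W_h\Big(\int K^2\int\sigma^2w\Big)^{-1/2}+O_\prec(n^{-\delta}),$$

where

$$\Phi_h(z,z')=\{w(x)L_h(x,t')+w(x')L_h(x',-t')\}\,yy'.$$

For $h\le h'$,

$$\iint\Phi_h\Phi_{h'}\,dP\,dP=4\int\sigma^4w^2\int K(t/h)K(t/h')dt+O(hh').$$

Let $\mathbb B$ be a two-sided Brownian motion, and define

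$$\Xi(s)=\Big(e^s\int K^2\Big)^{-1/2}\int K(te^{-s})\,d\mathbb B(t).$$

This is a stationary Gaussian process. Its covariance function is $1-\lambda_Ks^2/2+o(s^2)$ at zero, and $O(e^{-|s|/2})$ at infinity. By (A.3), the martingale approximating $(n/v)^{1/2}R(h)$ has the covariance of $\Xi(\log h)$ as its predictable covariance, up to $O_\prec(n^{-\delta})$.

*Step 1: Gaussian approximation.* Take a grid in $\log h$ with spacing $n^{-\varepsilon}$ and $N\le n^{2\varepsilon}$ points. Let $\Sigma$ be the covariance matrix of $\Xi$ on the grid, and put $\Sigma'=\Sigma+n^{-\delta/2}I$. Let $\mathbf M_k$ be the vector martingale on the grid, with predictable covariance $\Sigma_k$, stopped just before $\Sigma_k\le\Sigma'$ fails. If $\varepsilon$ is small, then w.o.p. it is not stopped, and its final $\Sigma_k$ is within $2n^{-\delta/2}$ of $\Sigma'$ in operator norm.

Let $\mathbf N$ be an independent standard normal vector, and let $F$ have third derivatives bounded by 1. Since $\Sigma_k$ is predictable, Taylor expansion shows that consecutive values of

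$$EF\{\mathbf M_k+(\Sigma'-\Sigma_k)^{1/2}\mathbf N\}$$

differ only by third order terms. By Lemma 3, these terms sum to $O(N^Cn^{-1/4})$. Apply this to smoothed indicators of Borel sets, at a cost polynomial in $N$ and in the inverse smoothing radius. For small $\varepsilon$, the Prokhorov distance between the final $\mathbf M_k$ and the normal law with covariance $\Sigma$ is then at most a negative power of $n$. By Strassen (1965), the two vectors can be coupled to the same accuracy.

For $|\log(h/h')|\le1$, the kernel

$$\{\Phi_h-(h/h')^{1/2}\Phi_{h'}\}\big/|\log(h/h')|$$

is local and centred. By (A.2), the oscillation of $W_h$ between grid points is $O_\prec(n^{-\varepsilon})$. The same is true of $\Xi$, because $E\{\Xi(s)-\Xi(s')\}^2\le\lambda_K(s-s')^2$. We may therefore arrange that

$$\sup_{h\in H_n}\big|nR^2(h)/v-\Xi^2(\log h)\big|=o_p(1).$$

*Step 2: extremes.* The covariance properties above are the hypotheses of Leadbetter, Lindgren and Rootzén (1983, Theorem 8.2.7 and Section 11.1). Their results show that, for an interval of length $T'\to\infty$, the variable $\max\Xi^2/2-\log(T'\lambda_K^{1/2}/\pi)$ has the limiting distribution $\exp(-e^{-y})$.

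Fix $x\in(0,1)$, and cut the range of $\log h$ at the point $s_0$ lying $xT$ above its lower end. By the result just quoted, the interval $[s_0,s_0+T^{1/2}]$ is negligible for the maximum. To the right of this interval, delete $\{|t|\le e^{s_0}\}$ from the integral defining $\Xi$. The deleted process and its derivative have variance $O(e^{-\sqrt T})$, so its supremum is $o_p(1/T)$. What remains is independent of $\{\Xi(s):s\le s_0\}$.

Centred by $\log(T\lambda_K^{1/2}/\pi)$, the maxima of $\Xi^2/2$ on the two sides are thus asymptotically independent. Their limiting distribution functions are $\exp(-xe^{-y})$ and $\exp\{-(1-x)e^{-y}\}$. The probability that the first is the larger and is at most $y$ tends to $x\exp(-e^{-y})$. This is the stated joint limit. ∎

**Proof of Theorem 5.** For the quadratic fit, the weight $L_h(x,t)p(x+ht)$ reproduces polynomials of degree two. Expanding $p$ to first order shows that its third and fourth moments are

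$$24\mu_*h\,\dot p(x)/p(x)+O(h^2)\qquad\text{and}\qquad24\mu_*+O(h).$$

Hence, uniformly,

$$m_h^Q=m+\mu_*h^4\{m^{(4)}+4m^{(3)}\dot p/p\}+o(h^4).$$

By Lemmas 2 and 4, and by (A.2) with $k=0$,

$$\langle\hat m_h^Q,Y\rangle_n=\|m\|^2+\mu_*\Gamma h^4+o(h^4)+O_\prec\{n^{-1/2}+(nh)^{-1}\},$$

$$\|Y\|_n^2=(1+\zeta_w^2)\|m\|^2+O_\prec(n^{-1/2}).$$

By Theorem 3(ii), $\hat h_3^{-4}=O_p(n^{4/9})$. The stochastic terms at $h=\hat h_3$ are therefore $o_p(\hat h_3^4)$, and $n^{1/2}\hat h_3^4\to\infty$ in probability. Taking the ratio of the two displays gives the expansion. If $p$ is constant on $G$, then $\Gamma=\omega^2\|m\|^2>0$. ∎
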